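\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=20mm]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\di}{\,\mathrm d}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\hel}{\mathsf d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\TV}{TV}

\title{Normalized Interactions in High-Dimensional Mean-Field Schr\"odinger Bridges: Sample Thresholds and Exponentially Cheap Steering}
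\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the normalized bounded-confidence model, each agent drifts toward a kernel-weighted average of the population. Experiments on mean-field Schr\"odinger bridges suggest that this drift is easier to learn than to subsample. We quantify this in dimension $d$, for the Gaussian kernel with no regularization of the denominator. For a strongly log-concave, log-smooth population, three explicit exponents govern the answer. To leading order, random batches smaller than $e^{\cS}$ return on average the drift of a wider kernel, and empirical training labels vanish for populations smaller than $e^{\cT}$. Learning the drift within a finite class that contains it, uniformly over contaminations of the population, has sample complexity $e^{\cR+O(\sqrt d)}$, up to logarithms of the class size. For isotropic Gaussian populations, $\cR/d\to0$ and $\cS/d\to\infty$ as the kernel narrows. At fixed kernel width, however, $\cR$ is of order $d$, because an exponentially small minority can dictate the drift. The bridge exploits such minorities. From an isotropic Gaussian initial law and for large $d$, every Gaussian mixture in a neighborhood of radius of order $\sqrt d$ around the uncontrolled terminal law is reached exactly at cost $e^{-\Omega(d)}$. A translation of that size costs $e^{-\Theta(d)}$, whereas Gaussian flows and systems of $e^{o(d)}$ particles pay order $d$.
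\end{abstract}

\section{Introduction}

The Mean-Field Schr\"odinger Bridge (MFSB) asks for the least control energy that carries an interacting population from a law $\rho_0$ to a law $\rho_T$~\cite{BCGL}. Neural solvers are designed to reach high dimensions~\cite{Liu}, and they see the population through finitely many simulated particles. For an interaction that is linear in the law, this causes an ordinary Monte Carlo error. Models of opinion formation and flocking instead divide by the local kernel mass~\cite{HK,MT}:
\begin{equation}\label{eq:f}
 f(x,\rho)=w\,\frac{\int k(x-y)(y-x)\,\rho(\mathrm dy)}{\int k(x-y)\,\rho(\mathrm dy)},
 \qquad k(z)=e^{-|z|^2/2},\quad w>0 .
\end{equation}
The same normalization appears in mean shift and in self-attention.

Inoue, Kalise, and Lauri\`ere~\cite{IKL} solve the MFSB with surrogates fitted to empirical values of the interaction. Their largest gain over random batches occurs for the drift \eqref{eq:f}. They suggest that the benefit of learning grows with the difficulty of subsampling, and they leave the finite-particle error open. This raises two questions. How many samples does each method need? And what does a bridge computed from particles have in common with the mean-field bridge?

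Our answers rest on one observation. In high dimension, the agents who determine the average \eqref{eq:f} for a typical agent form an exponentially small part of the population. A sample can miss them, and a controller can replace them almost for free. The contributions of this paper are:
\begin{enumerate}[label=\arabic*)]
\item The leading-order mean of the random-batch drift at every batch size, and the population size at which the training labels of~\cite{IKL} become informative (Theorem~\ref{thm:sub}). The population is strongly log-concave and log-smooth, and need not be a product.
\item Matching upper and lower bounds on the sample complexity of learning the drift, uniformly over contaminations of such a population and within a finite class that contains the truth (Theorem~\ref{thm:learn}). When the population is a Gaussian mixture at the scale of the kernel, a denoising loss without pairwise sums attains the optimal exponent. For isotropic Gaussian populations at least as wide as the kernel, this proves the principle suggested in~\cite{IKL}, with an exponential gap.
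\item A collapse of the mean-field cost for isotropic Gaussian initial laws in large dimension (Theorem~\ref{thm:steer}). For every interaction strength, noise level and horizon, an infinite-dimensional family of macroscopically different targets is reachable at exponentially small cost, and the exponential order is sharp. The bridge with $e^{o(d)}$ particles, by contrast, does not feel the interaction at leading order (Proposition~\ref{prop:particles}).
\end{enumerate}

Section~\ref{sec:problem} defines the bridge and the three exponents. Section~\ref{sec:learning} compares learning with subsampling, and Section~\ref{sec:steer} treats the bridge. Section~\ref{sec:bench} evaluates the exponents for the benchmark of~\cite{IKL}, and Section~\ref{sec:conclusion} concludes. Proofs are collected in Appendix~\ref{app:proofs}.

\paragraph{Related Work.}
The MFSB was formulated in~\cite{BCGL}, and its finite-particle approximation in fixed dimension is studied in~\cite{HT}. Sinkhorn-type solvers have been developed for pairwise forces~\cite{ECH} and for token steering~\cite{Token}. Random batches were introduced in~\cite{JLL}, and Zhang et al.~\cite{Zhang} correct the leading minibatch bias of a normalized average.

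The mechanism behind Theorem~\ref{thm:sub} is known. The threshold $e^{\cS}$ is the importance-sampling threshold of Chatterjee and Diaconis~\cite{CD}. Below it one finds the freezing of the random energy model, which has been described for kernel estimators and empirical scores~\cite{BM,BBBM} and has a counterpart for random codebooks~\cite{DK}. We give a direct proof for the drift without product structure. The variational problem defining $\cR$ is that of rate-distortion theory and of the nonparametric mixture likelihood~\cite{DK,Lindsay}. The denoising loss is Vincent's~\cite{Vincent}, and the finite-class and two-point arguments are standard.

The disproportionate influence of a few points is known as hubness~\cite{Hubs}, and small masses are responsible for large Lipschitz constants of attention~\cite{CAP}. Steering through leaders is also established~\cite{FPR}, but there the model gives the leaders a macroscopic weight. Here all agents are identical and all control is paid for. To our knowledge, the sharp learning threshold and the collapse of the MFSB cost are new.

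\paragraph{Notation.}
We write $\gamma_v$ for the centered Gaussian law on $\R^d$ with covariance $vI$, and $B_r$ for the closed centered ball of radius $r$. Relative entropy is $H(\cdot|\cdot)$, and $\TV$ is total variation. The Hellinger distance is given by $\hel(\mu,\mu')^2=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\mu'})^2\le2\TV(\mu,\mu')$. Positive constants $c,C$ may change from line to line and never depend on $d$.

\section{Problem Formulation and Information Exponents}\label{sec:problem}

Lengths are measured in units of the kernel width. For a probability measure $\mu$, set
\[
 Z_\mu(x)\coloneqq\int k(x-y)\,\mu(\mathrm dy),\qquad
 \pi^\mu_x(\mathrm dy)\coloneqq\frac{k(x-y)\,\mu(\mathrm dy)}{Z_\mu(x)} .
\]
Then $f(x,\mu)=w\int(y-x)\,\pi_x^\mu(\mathrm dy)=w\nabla\log Z_\mu(x)$.

\subsection{Finite-Particle and Mean-Field Bridges}

Fix $\sigma,T>0$ and laws $\rho_0,\rho_T$ with finite second moments. As in~\cite{IKL}, the particle system is
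\[
 \mathrm dX^i_t=\bigl(\alpha^i_t+f(X^i_t,\rho^N_t)\bigr)\di t+\sigma\di W^i_t,
 \qquad \rho^N_t=\frac1N\sum_{j=1}^N\delta_{X^j_t},\qquad X_0^i\sim\rho_0,\quad X^i_T\sim\rho_T .
\]
Its value $\cV_N$ is the infimum of $\frac1{2\sigma^2N}\sum_i\E\int_0^T|\alpha^i_t|^2\di t$ over weak solutions with adapted controls.

A \emph{flow} is a weakly continuous curve of laws $\rho_t$ with bounded second moments, together with a field $b\in L^2(\rho_t\di t)$, such that
\[
 \partial_t\rho+\nabla\cdot(\rho b)=\tfrac{\sigma^2}2\Delta\rho
\]
in distributions. The value of the MFSB is
\begin{equation}\label{eq:V}
 \cV(\rho_0,\rho_T)\coloneqq\inf\frac1{2\sigma^2}\int_0^T\!\!\int|b_t(x)-f(x,\rho_t)|^2\,\rho_t(\mathrm dx)\di t ,
\end{equation}
over flows with the given endpoints. We write $\cV^{\mathrm{free}}$ for the value when $f=0$.

An It\^o process with noise $\sigma W$, square-integrable drift and square-integrable initial value defines a flow, by conditioning the drift on the current position. By Jensen's inequality this does not increase the cost. Conversely, the superposition principle~\cite[Theorem 2.5]{Trevisan} states that every flow gives the marginals of a weak solution of $\mathrm dX=b_t(X)\di t+\sigma\di W$.

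\subsection{Three Exponents}

\begin{assumption}[Regular population]\label{ass:pop}
The law $\rho$ is centered and has density $e^{-U}$, where $U\in C^2$ and $\kappa^{-1}I\preceq\nabla^2U\preceq\kappa I$ for some $\kappa\ge1$.
\end{assumption}

For $X\sim\rho$, define
\begin{equation}\label{eq:exponents}
 \cS\coloneqq\E\,H(\pi^\rho_X|\rho),\qquad
 \cT\coloneqq\E\log\frac1{Z_\rho(X)},\qquad
 \cR\coloneqq\sup_{\nu}\,\E\log\frac{Z_\nu(X)}{Z_\rho(X)},
\end{equation}
where $\nu$ ranges over all probability measures. The first measures how rare the relevant neighbors of a typical agent are. The second compares the weight an agent gives itself with the average weight it gives another agent. The third measures how much more weight, per unit of mass, a well-placed group receives than the population does.

For $\beta\in[0,1]$, let $Z^\beta$, $\pi_x^\beta$, $f^\beta$ and $\cS_\beta$ denote $Z_\rho$, $\pi^\rho_x$, $f(\cdot,\rho)$ and $\cS$ computed with the wider kernel $k^\beta$. The function $\beta\mapsto\cS_\beta$ increases strictly and continuously from $0$ to $\cS$; see \eqref{eq:deriv}.

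\section{Learned Surrogates versus Subsampling}\label{sec:learning}

Throughout this section, $X\sim\rho$ is independent of all samples, and constants depend only on $\kappa$. Errors should be compared with $w\sqrt d$, the natural size of the drift. For instance, $f(x,\gamma_v)=-wx/(1+v)$.

\subsection{Random Batches and Empirical Labels}

Let $Y_1,Y_2,\dots$ be independent with law $\rho$. The random-batch drift with $M\ge1$ other agents, and the training label in a population of $N\ge2$ agents, are
\[
 \hat f_M\coloneqq f\Bigl(X,\frac1M\sum_{j=1}^M\delta_{Y_j}\Bigr),\qquad
 L_N\coloneqq f\Bigl(X,\frac1N\delta_X+\frac1N\sum_{j=1}^{N-1}\delta_{Y_j}\Bigr).
\]
Frequent resampling of batches and least-squares fitting of labels both remove noise. We therefore study the conditional means given $X$.

\begin{theorem}[Subsampling thresholds]\label{thm:sub}
Let Assumption~\ref{ass:pop} hold.
\begin{enumerate}[label=(\roman*)]
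\item Define $\beta\in[0,1]$ by $\cS_\beta=\min(\log M,\cS)$. Then
\[
 \E\bigl|\E[\hat f_M\mid X]-f^\beta(X)\bigr|\le Cw\,d^{5/12}.
\]
\item If $\log N\le\cT-Cd^{5/6}$, then $\E|L_N|\le Cw\,d^{5/12}$. If $\log N\ge\cT+Cd^{5/6}$, then
\[
 \E\bigl|\E[L_N\mid X]-f(X,\rho)\bigr|\le Cw\,d^{5/12}.
\]
\end{enumerate}
\end{theorem}

Small batches thus simulate a different model, with confidence radius $\beta^{-1/2}$. Below $e^{\cT}$, a surrogate that fits its labels perfectly learns the zero drift at leading order, however many batches it sees.

\subsection{Learning Objectives without Empirical Labels}

Let $X_1,\dots,X_n$ be independent samples from an unknown law $\mu$. We consider two surrogates $\tilde f$.

\paragraph{Likelihood surrogate.}
Given a finite class $\mathcal M$ of laws, let $\hat\mu\in\mathcal M$ maximize the likelihood, and set $\tilde f=f(\cdot,\hat\mu)$.

\paragraph{Denoising surrogate.}
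Given a finite class $\mathcal G$ of vector fields and independent $\xi_i\sim\gamma_1$, let $\tilde f\in\mathcal G$ minimize
\begin{equation}\label{eq:dsm}
 \mathcal L_{\mathrm{den}}(g)\coloneqq\frac1n\sum_{i=1}^n\bigl|g(X_i+\xi_i)+w\xi_i\bigr|^2 .
\end{equation}
This loss contains no pairwise sums. For networks stored in finite precision, $\log_2|\mathcal G|$ is at most the number of stored bits.

\subsection{Sample Complexity}

A learner who knew that $\mu=\rho$ would need no samples. We ask for accuracy on the contamination neighborhood $\mathcal U(\rho)\coloneqq\{\mu:\mu\ge\rho/2\}$, which includes $\rho$ itself.

\begin{theorem}[Learning threshold]\label{thm:learn}
Let Assumption~\ref{ass:pop} hold, and let $1\le s\le\sqrt d$.
\begin{enumerate}[label=(\roman*)]
\item We have $cd\le\cR\le\kappa d$.
\item Suppose $\mu\in\mathcal M\cap\mathcal U(\rho)$, $|\mathcal M|\ge2$, $n\ge3$, and $n/\log n\ge e^{\cR+s\sqrt d}\log|\mathcal M|$. Then the likelihood surrogate satisfies
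\begin{equation}\label{eq:upper}
 \PP\Bigl(|\tilde f(X)-f(X,\mu)|>w\,e^{-s\sqrt d/8}\Bigr)\le\frac C{s^2}.
\end{equation}
\item Suppose $\rho=\nu*\gamma_1$ for some law $\nu$. If $\mu\in\mathcal U(\rho)$ and $f(\cdot,\mu)\in\mathcal G$, then the denoising surrogate satisfies \eqref{eq:upper}, under the size conditions of (ii) with $|\mathcal G|$ in place of $|\mathcal M|$.
\item If $1\le n\le e^{\cR-Cs\sqrt d}$, there are two laws $\mu_\pm\in\mathcal U(\rho)$ such that every estimator $\tilde f$ based on $n$ samples satisfies
\[
 \max_{\pm}\ \PP_{\mu_\pm}\bigl(|\tilde f(X)-f(X,\mu_\pm)|\ge ws\bigr)\ge\frac12-\frac C{s^2}.
\]
\end{enumerate}
\end{theorem}

A large constant $s$ locates the threshold for $\log n$ within $O(\sqrt d)$ of $\cR$. Taking $s$ to be a small multiple of $\sqrt d$ shows that a fixed fraction less than $\cR$ leaves an error of order $w\sqrt d$, even if only two candidates are possible.

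\begin{proposition}[Gaussian populations]\label{prop:gauss}
For $\rho=\gamma_v$, we have $f^\beta(x)=-wx/(1+\beta v)$ and
\begin{gather*}
 \cS_\beta=\frac d2\Bigl[\log(1+\beta v)-\frac{\beta v}{(1+\beta v)^2}\Bigr],\qquad
 \cT=\frac d2\Bigl[\log(1+v)+\frac v{1+v}\Bigr],\\
 \cR=\cT-\frac d2\times\begin{cases}v,&v\le1,\\ 1+\log v,&v\ge1.\end{cases}
\end{gather*}
\end{proposition}

\begin{remark}[Gain from learning]
For $v\ge1$, Theorem~\ref{thm:learn}(iii) applies and $\cR<\cS<\cT$. On this range $\cS$ increases with $v$ and $\cR$ decreases. As $v\to\infty$,
\[
 \cS/d\sim\tfrac12\log v,\qquad \cR/d\sim1/(4v^2).
\]
Narrowing the kernel therefore makes subsampling harder and learning easier, as suggested in~\cite{IKL}. Obtaining this gain requires a change of loss, since empirical labels have the largest of the three exponents. For small $v$ one has $\cS<\cR$. Random batches can then be accurate at $\rho$ while failing elsewhere in $\mathcal U(\rho)$.
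\end{remark}

\section{Steering and Stability Analysis}\label{sec:steer}

The laws in Theorem~\ref{thm:learn}(iv) contain a small minority that overrides everyone else. This section shows that the control problem \eqref{eq:V} rewards the creation of such minorities.

\subsection{Setup}

Fix $w,\sigma,T,v_0>0$, independent of $d$, and let $\rho_0=\gamma_{v_0}$. The uncontrolled equation has the solution $\gamma_{\bar v_t}$, where
\[
 \dot{\bar v}_t=\sigma^2-\frac{2w\bar v_t}{1+\bar v_t},\qquad\bar v_0=v_0 .
\]
No smallness or largeness is assumed of these parameters.

\subsection{Results}

\begin{theorem}[Exponentially cheap steering]\label{thm:steer}
There are $\eta,c,C,d_0>0$, depending only on $w,\sigma,T,v_0$, such that the following hold for $d\ge d_0$.
\begin{enumerate}[label=(\roman*)]
\item For every law $\mu$ supported in $B_{\eta\sqrt d}$ and every $v$ with $|v-\bar v_T|\le\eta$,
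\[
 \cV(\gamma_{v_0},\mu*\gamma_v)\le e^{-cd}.
\]
\item For every $\rho_T$ at Prokhorov distance more than $e^{-d}$ from $\gamma_{\bar v_T}$,
\[
 \cV(\gamma_{v_0},\rho_T)\ge e^{-Cd}.
\]
\end{enumerate}
\end{theorem}

The target in (i) is reached exactly, and $\mu$ is arbitrary. One can shift every coordinate by $\eta$, or split the population into clusters at mutual distance of order $\sqrt d$.

The proof of (i) has three steps. First, a minority of mass $e^{-cd}$ can make the majority feel the drift of any nearby virtual population (Lemma~\ref{lem:minority}). Second, this minority is light enough to be rearranged exponentially often and then returned to the target law (Lemma~\ref{lem:virtual}). Third, the drift that produces a prescribed mixture is exactly that of a virtual population, because integer powers of Laplace transforms are Laplace transforms.

The same construction applies when the endpoints are far from the uncontrolled evolution. A variance path $v_t$ is produced by the drift $-a_tx$ with $a_t=(\sigma^2-\dot v_t)/(2v_t)$. Its cost is $d\,J[v]$, where
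\[
 J[v]\coloneqq\frac1{2\sigma^2}\int_0^Tv_t\Bigl(a_t-\frac w{1+v_t}\Bigr)^2\di t .
\]

\begin{theorem}[Isotropic Gaussian flows are suboptimal]\label{thm:subopt}
For every positive path $v\in C^2([0,T])$ with $J[v]>0$,
\[
 \limsup_{d\to\infty}\ \frac1d\,\cV(\gamma_{v_0},\gamma_{v_T})<J[v].
\]
\end{theorem}

Systems of moderate size behave differently.

\begin{proposition}[Subexponential populations]\label{prop:particles}
Whenever $\cV^{\mathrm{free}}<\infty$,
\[
 \bigl|\sqrt{\cV_N}-\sqrt{\cV^{\mathrm{free}}}\bigr|\le\frac w\sigma\sqrt{T\log N}.
\]
If $\varepsilon>0$ is added to the denominator of \eqref{eq:f}, the mean-field value obeys the same bound with $N$ replaced by $1+1/\varepsilon$.
\end{proposition}

\begin{remark}[Cost of a translation]
Let $\rho_T$ be $\gamma_{\bar v_T}$ shifted by a vector of length $\eta\sqrt d$. Then $\cV=e^{-\Theta(d)}$. For a flow whose marginals are symmetric about their means, $\int f(\cdot,\rho_t)\di\rho_t=0$. The control alone must move the mean, which costs at least $\eta^2d/(2\sigma^2T)$. The same lower bound holds for $\cV^{\mathrm{free}}$, and hence, up to $o(d)$, for $\cV_N$ when $\log N=o(d)$. A fixed regularizer $\varepsilon$, as used in~\cite{IKL}, also removes the interaction at leading order. This is why we work with $\varepsilon=0$.
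\end{remark}

\begin{remark}[The matching loss as a certificate]
View the field $b$ constructed for this translation as a surrogate for $f$. Its mean-square matching loss along its own flow, with exact mean-field labels, is exponentially small. Yet it moves the population a distance $\eta\sqrt d$ from the true uncontrolled solution. Any general estimate of the squared trajectory error by this loss must therefore have a constant exponential in $d$. This does not conflict with the stability bound of~\cite{IKL}, which assumes uniform closeness to the drift of the true solution.
\end{remark}

\section{The Opinion-Dynamics Benchmark}\label{sec:bench}

The benchmark of~\cite{IKL} has kernel width $1.5$ and endpoint standard deviations $0.25$ and $3$. In our units, the variance goes from $1/36$ to $4$. Table~\ref{tab} evaluates Proposition~\ref{prop:gauss}; no simulation is involved.

\begin{table}[ht]
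\centering
\begin{tabular}{lccc}
\hline
Variance & Learning, $\cR/d$ & Random batch, $\cS/d$ & Empirical labels, $\cT/d$\\
\hline
$v=1/36$ & 0.0133 & 0.0006 & 0.0272\\
$v=1$ & 0.0966 & 0.2216 & 0.5966\\
$v=4$ & 0.0116 & 0.7247 & 1.2047\\
\hline
\end{tabular}
\caption{Exponents per dimension for $\rho=\gamma_v$.}\label{tab}
\end{table}

At the terminal law with $d=10$, one has $e^{\cR}\approx1.1$, $e^{\cS}\approx1.4\times10^3$ and $e^{\cT}\approx1.7\times10^5$. The experiment uses $M=80$ and $N=400$, both below their thresholds. Our error terms are not negligible at $d=10$, so this comparison is only indicative.

\section{Conclusion}\label{sec:conclusion}

For regular populations, the sample cost of the normalized Gaussian interaction is described by $\cS$ for random batches, $\cT$ for empirical labels, and $\cR$ for learning. With a suitable loss, learning can be exponentially cheaper than subsampling. Its cost still grows exponentially in the worst case, because tiny minorities can control the drift. For Gaussian initial data, the same effect makes the mean-field bridge almost free on a macroscopic family of targets.

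Three questions remain open. The sample thresholds concern independent samples at a fixed time, and their sharp counterparts for a complete training run are not proved here. We have not determined the limit of $\cV/d$ for distant endpoints. Finally, Theorem~\ref{thm:learn}(i) suggests that cheap steering persists beyond Gaussian initial laws, but our construction does not cover that case.

\appendix
\section{Proofs}\label{app:proofs}

We use the following standard facts~\cite{BGL}. If $Y$ has density $e^{-U}$ with $\nabla^2U\succeq\kappa^{-1}I$, then
\begin{equation}\label{eq:poincare}
 \Var g(Y)\le\kappa\,\E|\nabla g(Y)|^2,\qquad
 \PP\bigl(|g(Y)-\E g(Y)|>r\bigr)\le2e^{-r^2/(2\kappa)}\ \text{ if $g$ is $1$-Lipschitz}.
\end{equation}
If also $\nabla^2U\preceq\kappa'I$, the Cram\'er--Rao inequality gives $\Cov Y\succeq I/\kappa'$. Under Assumption~\ref{ass:pop}, \eqref{eq:poincare} holds for $\rho$ and for every $\pi_x^\beta$. In particular $\E|X|^2\le\kappa d$.

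\subsection{Basic Estimates}

\begin{lemma}[Pointwise bounds]\label{lem:basic}
Let $\mu\ne\mu'$ be probability measures and $x\in\R^d$.
\begin{enumerate}[label=(\alph*)]
\item $w^{-2}|f(x,\mu)|^2\le\int|y-x|^2\,\pi^\mu_x(\mathrm dy)\le2\log(1/Z_\mu(x))\le\int|y-x|^2\,\mu(\mathrm dy)$.
\item $|f(x,\mu)-f(x,\mu')|\le w\,\hel(\pi_x^\mu,\pi_x^{\mu'})\bigl(\sqrt{2\log(1/Z_\mu(x))}+\sqrt{2\log(1/Z_{\mu'}(x))}\bigr)$.
\item Let $\nu$ be the probability measure $(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\mu'})^2/\hel(\mu,\mu')^2$, and let $\epsilon^2=\hel(\mu,\mu')^2Z_\nu(x)/Z_\mu(x)$. Then $\hel(\pi_x^\mu,\pi_x^{\mu'})\le2\epsilon$ and $\bigl|\sqrt{Z_{\mu'}(x)/Z_\mu(x)}-1\bigr|\le\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the middle inequality is $H(\pi_x^\mu|\mu)\ge0$, and the other two are Jensen's inequality. For (b), factor the difference of densities as $(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$, then use Cauchy--Schwarz and (a). For (c), let $u,u'$ be the square roots of the densities of $k(x-\cdot)\mu$ and $k(x-\cdot)\mu'$. In $L^2$ we have $\|u\|^2=Z_\mu(x)$, $\|u'\|^2=Z_{\mu'}(x)$ and $\|u-u'\|=\epsilon\|u\|$. Both claims follow from the triangle inequality.
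\end{proof}

\begin{lemma}[Concentration of influence]\label{lem:conc}
Under Assumption~\ref{ass:pop}, for every law $\nu$, the function $g=\log(Z_{(\nu+\rho)/2}/Z_\rho)$ satisfies $\Var g(X)\le Cd$. Consequently, for $u>0$,
\begin{equation}\label{eq:conc}
 \PP\bigl(Z_\nu(X)>2e^{\cR+u}Z_\rho(X)\bigr)\le Cd/u^2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $Z_{(\nu+\rho)/2}\ge Z_\rho/2$, Lemma~\ref{lem:basic}(a) gives $|\nabla g|^2\le8\log(2/Z_\rho)$. It also gives $\cT\le\kappa d$. The variance bound follows from \eqref{eq:poincare}. Now use $\E g(X)\le\cR$, $Z_\nu\le2e^gZ_\rho$ and Chebyshev's inequality.
\end{proof}

\subsection{Subsampling}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Put $\ell=d^{2/3}$, and call an event \emph{likely} if its probability is at least $1-Cd^{-1/3}$.

\emph{Step 1: concentration.}
Let $\mathcal E(x,y)=\frac12|x-y|^2$, and let $m^\beta(x)$ be the mean of $\pi^\beta_x$. Given $X$, draw $Y\sim\pi^\beta_X$, and set
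\[
 e_\beta=\E\,\mathcal E(X,Y),\qquad\Sigma_\beta=\E\Var\bigl(\mathcal E(X,Y)\mid X\bigr)>0 .
\]
Direct computation gives
\begin{equation}\label{eq:deriv}
 \cS_\beta=-\E\log Z^\beta(X)-\beta e_\beta,\qquad
 \partial_\beta e_\beta=-\Sigma_\beta,\qquad\partial_\beta\cS_\beta=\beta\Sigma_\beta .
\end{equation}
Thus $e_\beta\le e_0\le\kappa d$, and $\Sigma_\beta\le2\kappa e_\beta\le Cd$ by \eqref{eq:poincare}. Moreover,
\[
 \nabla\log Z^\beta(x)=\beta(m^\beta(x)-x),\qquad
 \nabla_x\int\mathcal E\di\pi^\beta_x=x-m^\beta(x)+\beta\Cov_{\pi^\beta_x}(Y,\mathcal E).
\]
By \eqref{eq:poincare}, both vectors have squared norm at most $C\int\mathcal E\di\pi_x^\beta$. Applying \eqref{eq:poincare} under $\rho$, we obtain, uniformly in $\beta\in[0,1]$,
\begin{equation}\label{eq:var}
 \Var\log Z^\beta(X)\le Cd,\qquad\Var\mathcal E(X,Y)\le Cd .
\end{equation}

\emph{Step 2: the denominator.}
Let $\beta$ be as in (i). If $\beta=0$, then $M=1$ and the identity of means is exact, so assume $\beta>0$. Put $G=Me^{-\cS_\beta}\ge1$. Note that $G=1$ unless $\beta=1$.

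Choose $\beta'$ with $\cS_{\beta'}=(\cS_\beta-4\ell)_+$. Splitting the integral at $d^{-1/6}$ and using \eqref{eq:deriv},
\[
 e_{\beta'}-e_\beta=\int_{\beta'}^\beta\Sigma_u\di u\le Cd^{5/6}+4\ell d^{1/6}\le Cd^{5/6}.
\]
We claim it is likely that at least $G/2$ indices $j\le M$ satisfy $\mathcal E(X,Y_j)\le e_{\beta'}+\ell$. If $\beta'=0$, this follows from \eqref{eq:var}, Markov's inequality and $M\ge G$. Otherwise, by \eqref{eq:var}, it is likely that
\[
 \log Z^{\beta'}(X)\ge\E\log Z^{\beta'}(X)-\ell
 \quad\text{and}\quad
 \pi_X^{\beta'}\bigl(|\mathcal E-e_{\beta'}|\le\ell\bigr)\ge\tfrac12 .
\]
For such $X$, a change of measure yields
\[
 \rho\bigl(\mathcal E(X,\cdot)\le e_{\beta'}+\ell\bigr)
 \ge\tfrac12Z^{\beta'}(X)e^{\beta'(e_{\beta'}-\ell)}\ge\tfrac12e^{-\cS_\beta+2\ell}.
\]
The number of indices is then binomial with mean at least $\frac12Ge^{2\ell}$, and Chebyshev's inequality proves the claim. Hence it is likely that
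\begin{equation}\label{eq:Zhat}
 \hat Z\coloneqq\sum_{j=1}^Mk(X-Y_j)\ge G\exp(-e_\beta-C_1d^{5/6}).
\end{equation}

\emph{Step 3: the numerator.}
Let $u(X)$ be a unit vector in the direction of $\E[\hat f_M\mid X]-f^\beta(X)$, and let
\[
 A=\{y:|u(X)\cdot(y-m^\beta(X))|>r\}.
\]
By \eqref{eq:poincare}, we can take $r=Cd^{5/12}$ so that $\pi^\beta_X(A)\le p\coloneqq\exp(-C_1d^{5/6}-3\ell)$. Set $\hat Z_A=\sum_jk(X-Y_j)\mathbf 1_A(Y_j)$. Since $z\mapsto z^\beta$ is subadditive,
\[
 \E[\hat Z_A^{\,\beta}\mid X]\le MZ^\beta(X)\,p .
\]
By \eqref{eq:var} and Markov's inequality, it is likely that $\hat Z_A^{\,\beta}\le Ge^{-\beta e_\beta}e^{2\ell}p$. As $G^{1/\beta}=G$ and $e^{2\ell}p\le1$, this implies $\hat Z_A\le Ge^{-e_\beta}e^{2\ell}p$.

Together with \eqref{eq:Zhat}, it is likely that $\hat Z_A/\hat Z\le e^{-\ell}$. Therefore $\E[\hat Z_A/\hat Z]\le Cd^{-1/3}$. By Lemma~\ref{lem:basic}(a), the weighted sample has expected second moment at most $Cd$ about $m^\beta(X)$. Cauchy--Schwarz now gives
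\[
 \E\bigl|u(X)\cdot(\hat f_M-f^\beta(X))\bigr|\le w\bigl(r+Cd^{1/2-1/6}\bigr),
\]
which proves (i).

\emph{Step 4: labels.}
With $M=N-1$, we have $L_N=\hat f_M\,\hat Z/(1+\hat Z)$ and $\E|\hat f_M|^2\le Cw^2d$. Since $\E[\hat Z\mid X]\le NZ_\rho(X)$, it is likely that $\hat Z\le Ne^{-\cT+2\ell}$. In the first case of (ii), this is at most $e^{-\ell}$. In the second case $\beta=1$, because $\cT=\cS+e_1$, and \eqref{eq:Zhat} makes $\hat Z\ge e^\ell$ likely. Cauchy--Schwarz bounds $\E|L_N|$ in the first case, and $\E|L_N-\hat f_M|$ in the second, by $Cwd^{1/3}$. Combining the latter with (i) finishes the proof.
\end{proof}

\subsection{Learning}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
(i) Since $Z_\nu\le1$, we have $\cR\le\cT\le\kappa d$. For $\epsilon\in(0,1)$, let $\nu$ be the image of $e^{-\epsilon|y|^2/2}\rho(\mathrm dy)/Z^\epsilon(0)$ under $y\mapsto(1-\epsilon)y$. Expanding the squares,
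\[
 \frac{Z_\nu(x)}{Z_\rho(x)}=\frac1{Z^\epsilon(0)}\int\exp\Bigl(\frac\epsilon2\bigl(|x-y|^2-|x|^2\bigr)-\frac{\epsilon^2}2|y|^2\Bigr)\pi^\rho_x(\mathrm dy).
\]
The second derivative of $\beta\mapsto\log Z^\beta(0)$ is the variance of $|y|^2/2$ under $\pi^\beta_0$, which is at most $Cd$. Hence $\log Z^\epsilon(0)\le-\frac\epsilon2\E|X|^2+C\epsilon^2d$. With $Y\sim\pi^\rho_X$, the Jensen and Cram\'er--Rao inequalities give
\[
 \cR\ge\frac\epsilon2\,\E|X-Y|^2-C\epsilon^2d\ge\frac{\epsilon d}{2(1+\kappa)}-C\epsilon^2d .
\]
Choose $\epsilon$ small.

For the remaining parts put $\ell=s\sqrt d$. We may assume that $s$ exceeds a large constant, since otherwise the probability bounds are trivial. Here \emph{likely} means with probability at least $1-C/s^2$.

(ii) Markov's inequality for the square root of the likelihood ratio gives $\PP(\hat\mu=\mu')\le e^{-n\hel(\mu,\mu')^2/2}$ for each $\mu'\in\mathcal M$. By a union bound, it is likely that
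\[
 \hel(\mu,\hat\mu)^2\le e^{-\cR-3\ell/4}.
\]
If $\hat\mu\ne\mu$, apply Lemma~\ref{lem:basic}(c) with $\mu'=\hat\mu$. The resulting $\nu$ is independent of $X$, and $Z_\mu\ge Z_\rho/2$. By \eqref{eq:conc} with $u=\ell/4$, it is likely that $\epsilon^2\le4e^{-\ell/2}\le1/4$ at $x=X$. In that case $Z_{\hat\mu}(X)\ge Z_\rho(X)/8$. By Markov's inequality, it is also likely that $\log(1/Z_\rho(X))\le\ell^2$. Lemma~\ref{lem:basic}(b) then bounds the error by $Cw\ell e^{-\ell/4}\le we^{-\ell/8}$.

(iii) Let $\tilde X_i=X_i+\xi_i$. Given $\tilde X_i=x$, the law of $X_i$ is $\pi^\mu_x$. Thus
\[
 -w\xi_i=f(\tilde X_i,\mu)+\zeta_i,\qquad\E[\zeta_i\mid\tilde X_i]=0 .
\]
Let $D$ be the set of $x$ with $\E[e^{|\xi_1|^2/4}\mid\tilde X_1=x]\le n2^{d/2}e^\ell$. As $\E e^{|\xi_1|^2/4}=2^{d/2}$, all $\tilde X_i$ lie in $D$ with probability at least $1-e^{-\ell}$. For $x\in D$, Jensen's inequality gives $\E[e^{|\xi_1|^2/(C\ell^2\log n)}\mid\tilde X_1=x]\le2$. A centered variable with such a bound is sub-Gaussian~\cite[Sections 2.5--2.6]{Vershynin}, so
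\[
 \E[e^{a\cdot\zeta_1}\mid\tilde X_1=x]\le e^{\varsigma^2|a|^2/2}
 \quad(a\in\R^d,\ x\in D),\qquad\varsigma^2=Cw^2\ell^2\log n .
\]
For $g\in\mathcal G$, put $\Delta=g-f(\cdot,\mu)$ and $u(g)=1-\E e^{-|\Delta(\tilde X_1)|^2/(8\varsigma^2)}$. The excess loss of $g$ on one sample is $|\Delta|^2-2\Delta\cdot\zeta_1$, and
\[
 \E\Bigl[\mathbf 1_D(\tilde X_1)\exp\Bigl(-\frac{|\Delta|^2-2\Delta\cdot\zeta_1}{4\varsigma^2}\Bigr)\Bigr]\le1-u(g).
\]
Hence the probability that all $\tilde X_i\in D$ and that $g$ minimizes \eqref{eq:dsm} is at most $e^{-nu(g)}$. By a union bound, it is likely that $u(\tilde f)\le e^{-\cR-3\ell/4}/\log n$.

On this event, $A=\{|\tilde f-f(\cdot,\mu)|>we^{-\ell/8}\}$ satisfies $(\mu*\gamma_1)(A)\le C\ell^2e^{-\cR-\ell/2}$. Now $\rho*\gamma_1\le2\mu*\gamma_1$, and the density of $\rho=\nu*\gamma_1$ with respect to $\rho*\gamma_1$ is $Z_\nu/Z_\rho$. By \eqref{eq:conc} with $u=\ell/4$,
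\[
 \rho(A)\le C/s^2+C\ell^2e^{-\ell/4}\le C/s^2 .
\]

(iv) Choose $\nu_0$ with $\E\log(Z_{\nu_0}/Z_\rho)(X)\ge\cR-1$. Let $\nu$ be the image of $(\nu_0+\rho)/2$ under projection onto $B=B_{\sqrt{2\kappa d}}$. Projection can only increase $Z$ at points of $B$, and $\PP(X\notin B)\le C/d$ by \eqref{eq:poincare}. By Lemma~\ref{lem:conc}, it is likely that
\begin{equation}\label{eq:good}
 X\in B,\qquad Z_\nu(X)\ge e^{\cR-2-\ell}Z_\rho(X).
\end{equation}
Fix $a\in\R^d$ with $|a|=2s$. Let $\nu_\pm$ be obtained by normalizing $e^{\pm a\cdot y+|a|^2/2}\nu(\mathrm dy)$ and translating it by $\pm a$. The identity
\[
 k(x-y-a)\,e^{a\cdot y+|a|^2/2}=k(x-y)\,e^{a\cdot x}
\]
shows that $f(\cdot,\nu_\pm)=f(\cdot,\nu)\pm wa$, and that $Z_{\nu_\pm}\ge e^{-C\ell}Z_\nu$ on $B$.

Set $\delta=e^{-\cR+C_2\ell}$ and $\mu_\pm=(1-\delta)\rho+\delta\nu_\pm$. Take $C_2$ so large that \eqref{eq:good} implies $\delta Z_{\nu_\pm}(X)\ge e^{\ell}Z_\rho(X)$. If $n\le e^{\cR-(C_2+1)\ell}$, then $n\delta\le e^{-\ell}$, and in particular $\mu_\pm\in\mathcal U(\rho)$.

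On \eqref{eq:good}, $f(X,\mu_\pm)$ is a convex combination of $f(X,\nu_\pm)$ and $f(X,\rho)$, with weight at most $e^{-\ell}$ on the latter. Both have norm at most $Cw\sqrt d$. Therefore
\[
 |f(X,\mu_+)-f(X,\mu_-)|\ge4ws-Cw\sqrt d\,e^{-\ell}\ge2ws .
\]
The two samples can be coupled to agree with probability at least $1-n\delta$. When they agree and \eqref{eq:good} holds, the common estimate errs by at least $ws$ for one of the two laws. The two error probabilities thus sum to at least $1-C/s^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
The law $\pi_x^\beta$ is Gaussian with mean $\beta vx/(1+\beta v)$ and covariance $vI/(1+\beta v)$. Also, for any law $\lambda$ and $q\ge0$,
\begin{equation}\label{eq:Zmix}
 Z_{\lambda*\gamma_q}(x)=(1+q)^{-d/2}\int e^{-|x-z|^2/(2(1+q))}\lambda(\mathrm dz).
\end{equation}
These facts give $f^\beta$, $\cS_\beta$ and $\cT$. Since $(2\pi)^{-d/2}Z_\nu$ is a probability density, Gibbs' inequality shows that $\nu=\gamma_{v-1}$ is optimal in \eqref{eq:exponents} when $v\ge1$. When $v\le1$, we have $\E[k(X-y)/k(X)]=e^{(v-1)|y|^2/2}\le1$ for all $y$. Jensen's inequality then shows that $\nu=\delta_0$ is optimal.
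\end{proof}

\subsection{Steering}

Let $I\subset(0,\infty)$ be a compact interval. Constants may now depend on $I,w,\sigma,T$, and $d$ is large. Define
\[
 \cN_\eta(v)\coloneqq\{\lambda*\gamma_q:\ \lambda(B_{\eta\sqrt d})=1,\ |q-v|\le\eta\}.
\]

\begin{lemma}[A minority imposes the drift]\label{lem:minority}
There are $\eta_0\in(0,\frac12\min I)$ and $c_0>0$ with the following property, where $\delta=e^{-c_0d}$. For $v\in I$ and $\nu\in\cN_{\eta_0}(v)$, there is a law $\nu^\circ$ supported in $B_{\sqrt{vd}}$ such that, for all $\rho\in\cN_{\eta_0}(v)$ and $\tau\in[0,\eta_0]$,
\[
 \int\bigl|f\bigl(x,(1-\delta)\rho+\delta\,\nu^\circ*\gamma_\tau\bigr)-f(x,\nu*\gamma_\tau)\bigr|^2\rho(\mathrm dx)\le\delta .
\]
\end{lemma}

\begin{proof}
Put $g=v^2/(1+v)^2$, so that $gv+v/(1+v)=v-g$. Define
\[
 B=\{|y|^2\le(v-g/2)d\},\qquad S=\{|x|^2\le(v+g/4)d\},
\]
and let $\nu^\circ$ be $\nu$ conditioned on $B$.

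Write $\nu=\lambda*\gamma_q$. For independent $Y\sim\nu$ and $\xi\sim\gamma_{1+\tau}$, let $\chi(x)=\PP(Y\notin B\mid Y+\xi=x)$. The conditional law of $Y$ is a mixture, over $z\in B_{\eta_0\sqrt d}$, of Gaussians with
\[
 \text{mean }\ \frac{qx+(1+\tau)z}{q+1+\tau},\qquad\text{covariance }\ \frac{q(1+\tau)}{q+1+\tau}\,I .
\]
For $x\in S$, each of them has second moment at most $(v-\frac34g+C\eta_0)d$. The Gaussian components of $\rho$ and $\nu$ have second moment $(v+O(\eta_0))d$. Apply \eqref{eq:poincare} to the norm of each of these Gaussians. There is $c_1>0$ such that, for all sufficiently small $\eta_0$,
\[
 \rho(S^c)\le e^{-c_1d},\qquad\nu(B)\le e^{-c_1d},\qquad\sup_S\chi\le e^{-c_1d}.
\]

Let $\mu=(1-\delta)\rho+\delta\,\nu^\circ*\gamma_\tau$ and $x\in S$. By \eqref{eq:Zmix}, $Z_\rho(x)\le e^{C\eta_0d}Z_{\nu*\gamma_\tau}(x)$. By the definition of $\chi$, $\nu(B)Z_{\nu^\circ*\gamma_\tau}=(1-\chi)Z_{\nu*\gamma_\tau}$. Both $\pi_x^{\nu*\gamma_\tau}$ and $\pi^\mu_x$ are mixtures with component $\pi_x^{\nu^\circ*\gamma_\tau}$, and bounding the weights of the other components gives
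\[
 \TV\bigl(\pi_x^\mu,\pi_x^{\nu*\gamma_\tau}\bigr)
 \le\chi(x)+\frac{Z_\rho(x)}{\delta Z_{\nu^\circ*\gamma_\tau}(x)}
 \le e^{-c_1d}+2e^{(C\eta_0+c_0-c_1)d}.
\]
Take $c_0=c_1/4$ and $C\eta_0\le c_1/4$, so that the right side is at most $3e^{-c_1d/2}$.

For both $\mu$ and $\nu*\gamma_\tau$, Lemma~\ref{lem:basic}(a) gives $\log(1/Z(x))\le C(d+|x|^2)$ everywhere. Use Lemma~\ref{lem:basic}(b) on $S$ and Cauchy--Schwarz on $S^c$. The integral is at most $Cd\,e^{-c_1d/2}\le\delta$.
\end{proof}

Fix the time grid $t_j=jh$, where $h=T/K$ and $K=\lceil e^{c_0d/4}\rceil$. Then $\delta\le Ch^4$.

\begin{lemma}[Virtual populations]\label{lem:virtual}
Let $(\rho,b)$ be a flow with $\int|b_t|^2\di\rho_t\le Cd$ for all $t$. Suppose that for each $0\le j<K$ there is $u_j\in I$ such that $\rho_t\in\cN_{\eta_0}(u_j)$ on $[t_j,t_{j+1}]$. Then, for any $\nu_j\in\cN_{\eta_0}(u_j)$,
\[
 \sqrt{2\sigma^2\cV(\rho_0,\rho_T)}\le
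 \Bigl(\sum_{j=1}^{K-2}\int_{t_j}^{t_{j+1}}\!\!\int|b_t-f(\cdot,\nu_j)|^2\di\rho_t\di t\Bigr)^{1/2}+C\sqrt{d^3h}.
\]
\end{lemma}

\begin{proof}
We first construct the motion of the minority. Take $Y_0\sim\rho_0$ and $Y_j\sim\nu_j^\circ$ for $1\le j\le K-2$. Take $Y_{K-1}$ with $\Law(Y_{K-1})*\gamma_{\sigma^2h}=\rho_T$, which is possible because $\rho_T\in\cN_{\eta_0}(u_{K-1})$. All these variables are known at time zero and independent of a Brownian motion $W$.

Let $\Lambda_t=Y_0$ on $[0,h]$. For $j\ge1$, let $\Lambda$ move linearly to $Y_j-\sigma W_{t_j}$ during $[t_j,t_j+h^2]$, and then stay constant until $t_{j+1}$. The adapted process $Q_t=\Lambda_t+\sigma W_t$ satisfies
\[
 Q_0\sim\rho_0,\qquad Q_T\sim\rho_T,\qquad\E|Q_t|^2\le Cd,\qquad\E\int_0^T|\dot\Lambda_t|^2\di t\le Cdh^{-3}.
\]
Call $t$ \emph{regular} if $t\in[t_j+h^2,t_{j+1}]$ for some $1\le j\le K-2$. At such a time, $\Law(Q_t)=\nu^\circ_j*\gamma_\tau$ with $\tau=\sigma^2(t-t_j)$. The other times have total length at most $Ch$.

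The mixture $\tilde\rho_t=(1-\delta)\rho_t+\delta\Law(Q_t)$, with the conditionally averaged drift, is a flow from $\rho_0$ to $\rho_T$. By Jensen's inequality,
\[
 2\sigma^2\cV\le\int_0^T\!\!\int|b_t-f(\cdot,\tilde\rho_t)|^2\di\rho_t\di t
 +\delta\,\E\int_0^T|\dot\Lambda_t-f(Q_t,\tilde\rho_t)|^2\di t .
\]
Lemma~\ref{lem:basic}(a) gives $|f(x,\tilde\rho_t)|^2\le C(d+|x|^2)$. The second term is thus at most $C\delta dh^{-3}\le Cdh$, and the irregular times contribute at most $Cdh$ to the first.

At regular times, Lemma~\ref{lem:minority} replaces $f(\cdot,\tilde\rho_t)$ by $f(\cdot,\nu_j*\gamma_\tau)$ with mean-square error at most $\delta$. Finally, by \eqref{eq:Zmix}, $f(x,\lambda*\gamma_q)=w(\bar z-x)/(1+q)$, where $\bar z$ is the mean of $\lambda$ tilted by $e^{-|x-z|^2/(2(1+q))}$. The $q$-derivative of $\bar z$ is a bounded multiple of the covariance of $z$ and $|x-z|^2$. Hence
\[
 |f(x,\nu_j*\gamma_\tau)-f(x,\nu_j)|\le Ch\,(d+|x|^2)^{3/2}.
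\]
The triangle inequality in $L^2(\rho_t\di t)$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steer}(i)]
Let $I$ contain the range of $\bar v$ in its interior. Constants below are independent of the small parameter $\eta$. Set
\[
 v_t=\bar v_t+\frac tT(v-\bar v_T),\qquad a_t=\frac{\sigma^2-\dot v_t}{2v_t},\qquad q_t=\frac w{a_t}-1 .
\]
By the equation for $\bar v$, both $v_t$ and $q_t$ equal $\bar v_t+O(\eta)$.

\emph{Step 1: a flow to the target.}
For $j\ge1$ and $t\in[t_j,t_{j+1})$, define the integer $n_t=\lceil\max I/(wt_j)\rceil$. Let
\[
 \theta_t=\exp\Bigl(-\int_t^T\Bigl(\frac{wn_r}{v_r}-a_r\Bigr)\di r\Bigr)\quad(t\ge h),
 \qquad\theta_t=\frac th\,\theta_h\quad(t\le h).
\]
Since $wn_r/v_r\ge1/r$, we have $\theta_t\le Ct$. Since $n_t\le C/t$, it follows that $n_t\theta_t\le C$ and $|\dot\theta_t|\le C$. Also $\theta_0=0$ and $\theta_T=1$.

Let $\mathrm dG_t=-a_tG_t\di t+\sigma\di W_t$ with $G_0\sim\gamma_{v_0}$, so that $G_t\sim\gamma_{v_t}$. Let $\xi\sim\mu$ be independent of $G$. The laws $\rho_t$ of $\theta_t\xi+G_t$ lie in $\cN_{C\eta}(\bar v_t)$ and connect $\gamma_{v_0}$ to $\mu*\gamma_v$. They form a flow with drift
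\[
 b_t(x)=(\dot\theta_t+a_t\theta_t)\,\bar\xi_t(x)-a_tx,\qquad\bar\xi_t(x)=\E[\xi\mid\theta_t\xi+G_t=x],
\]
and $\int|b_t|^2\di\rho_t\le Cd$.

\emph{Step 2: the drift is an interaction.}
Let
\[
 \mathcal L_t(x)=\int\exp\Bigl(\frac{\theta_t\,z\cdot x}{v_t}-\frac{\theta_t^2|z|^2}{2v_t}\Bigr)\mu(\mathrm dz),
\]
so that $\nabla\log\mathcal L_t=\theta_t\bar\xi_t/v_t$. For $t\ge h$ we have $\dot\theta_t+a_t\theta_t=wn_t\theta_t/v_t$, using right derivatives at grid points. Therefore
\[
 b_t(x)=w\nabla\log\Bigl[e^{-|x|^2/(2(1+q_t))}\,\mathcal L_t(x)^{n_t}\Bigr].
\]
Because $n_t$ is an integer, $\mathcal L_t^{n_t}$ is the Laplace transform of an $n_t$-fold convolution. It is a positive mixture of exponentials $e^{p\cdot x}$ with $|p|\le n_t\theta_t\eta\sqrt d/v_t\le C\eta\sqrt d$. Moreover, $e^{-|x|^2/(2(1+q_t))+p\cdot x}$ is a positive multiple of $e^{-|x-(1+q_t)p|^2/(2(1+q_t))}$. By \eqref{eq:Zmix}, the bracket is a constant times $Z_{\nu(t)}(x)$ for some $\nu(t)\in\cN_{C\eta}(\bar v_t)$. Thus
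\[
 b_t=f(\cdot,\nu(t))\qquad\text{for }t\ge h .
\]

\emph{Step 3: realization.}
Choose $\eta$ with $C\eta\le\eta_0/2$. Lemma~\ref{lem:virtual} then applies with $u_j=\bar v_{t_j}$ and $\nu_j=\nu(t_j)$. The derivative $\partial_t\bar\xi_t(x)$ is the conditional covariance of $\xi$ with a quantity bounded by $C(d+|x|^2)$. Hence $|\partial_tb_t(x)|\le Cn_t(d+|x|^2)^{3/2}$ inside each grid interval with $j\ge1$. Since $hn_t\le C/j$,
\[
 \sum_{j=1}^{K-2}\int_{t_j}^{t_{j+1}}\!\!\int|b_t-b_{t_j}|^2\di\rho_t\di t\le Cd^3h\sum_{j\ge1}j^{-2}.
\]
We conclude that $\cV\le Cd^3h\le e^{-c_0d/5}$ for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steer}(ii)]
Suppose a flow has cost below $e^{-C_*d}$, with $C_*$ to be chosen. Represent it by a process $X$ with control $\alpha_t=b_t(X_t)-f(X_t,\rho_t)$. Write $\gamma=\gamma_{\bar v_t}$, and let
\[
 \mathrm dG_t=f(G_t,\gamma)\di t+\sigma\di W_t,\qquad G_0=X_0,
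\]
with the same noise. Then $G_t\sim\gamma$. Define
\[
 E=\Bigl\{|G_t|^2\le R\bar v_td\ \text{ for all }t,\quad\int_0^T|\alpha_t|\di t\le e^{-2d}\Bigr\}.
\]

\emph{Step 1: the complement of $E$ has no influence.}
Let $\vartheta=\max_t\bar v_t/(1+\bar v_t)$, and fix $\vartheta'\in(\vartheta,1)$. Apply It\^o's formula to $\exp(\vartheta'|G_t|^2/(2\bar v_t))$ until the first time that $|G_t|^2\ge R\bar v_td$. The absolute value of its drift has expectation at most $Cd(1-\vartheta')^{-d/2}$, because $G_t/\sqrt{\bar v_t}$ is standard Gaussian. With Markov's inequality for the control, this gives
\[
 \PP(E^c)\le e^{C_3d-\vartheta'Rd/2}+2\sigma^2Te^{(4-C_*)d}.
\]
For $|x|\le\sqrt{R\bar v_td}+1$ and large $d$, \eqref{eq:Zmix} gives $Z_\gamma(x)\ge e^{-C_3d-\vartheta Rd/2}$. Here $C_3$ can be chosen independent of $R$. Choosing first $R$ and then $C_*$ large, we obtain
\begin{equation}\label{eq:bad}
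 \PP(E^c)\le e^{-2d}Z_\gamma(x)\qquad\text{for all such $x$ and all $t$.}
\end{equation}

\emph{Step 2: the drift error.}
Put
\[
 \Delta_t=e^{-2d}+\operatorname*{ess\,sup}_E\Bigl|X_t-G_t-\int_0^t\alpha_r\di r\Bigr| ,
\]
so that $|X_t-G_t|\le\Delta_t$ on $E$. By Lemma~\ref{lem:basic}(a), $f(\cdot,\rho_t)$ has linear growth uniformly in $t$. Hence $X$ is bounded on $E$, and $\Delta$ is finite and continuous.

Suppose $\Delta_t\le1/d$, and fix $x$ as in \eqref{eq:bad}. Let $k_1=k(x-X_t)$ and $k_0=k(x-G_t)$, and let $m$ be the mean of $\pi^\gamma_x$. Since $\E[k_0(G_t-m)]=0$,
\[
 \frac{Z_{\rho_t}(x)}w\bigl(f(x,\rho_t)-f(x,\gamma)\bigr)=\E\bigl[k_1(X_t-m)-k_0(G_t-m)\bigr].
\]
The integrand is always at most $C\sqrt d$ in norm, so $E^c$ contributes at most $C\sqrt d\,e^{-2d}Z_\gamma(x)$. On $E$, we have $|k_1-k_0|\le C\sqrt d\,\Delta_tk_0$, and the integrand equals
\[
 k_1(X_t-G_t)+(k_1-k_0)(G_t-m).
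\]
Test this against a unit vector and use $\Cov\pi_x^\gamma\preceq I$. The contribution of $E$ is at most $C\sqrt d\,\Delta_tZ_\gamma(x)$. Finally, $Z_{\rho_t}(x)\ge\E[k_1\mathbf 1_E]\ge Z_\gamma(x)/2$. Therefore
\[
 |f(x,\rho_t)-f(x,\gamma)|\le C\sqrt d\,\Delta_t .
\]

\emph{Step 3: Gr\"onwall's inequality.}
On $E$, the last bound applies at $x=X_t$, and $f(\cdot,\gamma)$ is $w$-Lipschitz. So $\Delta_t\le e^{-2d}+C\sqrt d\int_0^t\Delta_r\di r$ as long as $\Delta\le1/d$. By continuity and Gr\"onwall's inequality, $\Delta_t\le e^{-2d+C\sqrt d}\le e^{-d}$ on all of $[0,T]$. Thus $\PP(|X_T-G_T|>e^{-d})\le e^{-2d}$, and $\rho_T$ is within Prokhorov distance $e^{-d}$ of $\gamma_{\bar v_T}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subopt}]
Let $I$ contain the range of $v$. Define $q\in C^1$ by
\[
 \frac w{1+q_t}=\frac w{1+v_t}+\epsilon\Bigl(a_t-\frac w{1+v_t}\Bigr),
\]
with $\epsilon\in(0,1)$ so small that $|q_t-v_t|\le\eta_0$. Apply Lemma~\ref{lem:virtual} with $\rho_t=\gamma_{v_t}$, $b_t(x)=-a_tx$, $u_j=v_{t_j}$ and $\nu_j=\gamma_{q_{t_j}}$. As $h$ is exponentially small, we obtain $\limsup_d\cV/d\le(1-\epsilon)^2J[v]$.
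\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:particles}]
Each particle contributes to its own denominator, so $Z_{\rho^N_t}(X^i_t)\ge1/N$. By Lemma~\ref{lem:basic}(a), $|f(X_t^i,\rho_t^N)|^2\le2w^2\log N$ in every configuration. The total drift of each particle is admissible for the free problem. Conversely, independent copies of a free solution are admissible for the particle problem. The triangle inequality in $L^2$ gives both bounds. The regularized drift at $x$ equals $f\bigl(x,(\rho+\varepsilon\delta_x)/(1+\varepsilon)\bigr)$, whose denominator is at least $\varepsilon/(1+\varepsilon)$. The same argument therefore applies.
\end{proof}

\end{document}
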